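# Random Sampling and Elimination Identify Fitness Functions with Bounded Interactions Almost Optimally

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Optimal elimination of fitness functions (OEFF) samples search points uniformly at random and discards every candidate function that contradicts an observed value. On generalized OneMax, no adaptive algorithm beats it by more than a constant factor. We show that this is an instance of a general law.

Take any finite class of real-valued functions on $n$ bits in which each bit interacts with at most $\Delta$ others and the nonconstant Walsh coefficients take at most $K$ values. If some randomized adaptive algorithm identifies the target with $Q$ evaluations, then OEFF does so with $O_\Delta(Q+\lg K)$ expected evaluations. In particular, hiding the unique optimum of any such function gives a problem on which OEFF matches the black-box complexity, up to a factor depending on $\Delta$ and an additive $O_\Delta(\lg n)$. For linear functions with arbitrary nonzero real weights, we express this complexity to the same accuracy in terms of subset sums.

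Examples show that neither the additive term nor the bound on interactions can be dropped from the general theorem. All bounds count evaluations only.

## Categories and Subject Descriptors

F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems

## General Terms

Theory, Algorithms

## Keywords

Black-box complexity, elimination of functions, adaptivity, coin weighing, Littlewood–Offord theory

## 1. INTRODUCTION

A black-box algorithm that knows its problem class has two jobs. It must choose where to sample, and it must draw conclusions from the values it sees. Anil and Wiegand [3] separated these jobs. Their method, OEFF, draws every possible conclusion but samples blindly. It nevertheless solves generalized OneMax with $O(n/\lg n)$ evaluations, matching the lower bound for all algorithms [9]. From this example they cautiously suggested that the choice of samples matters less than is usually assumed. They also proposed OEFF as a tool for determining black-box complexities, and asked how it behaves when bits depend on one another or the fitness is deceptive.

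The evidence so far concerns particular classes. The OneMax bound goes back to Erdős and Rényi [11]. Non-adaptive queries meet the counting bound for several families of vectors and graphs [4, 7, 12], and nearly tight query bounds are known for functions with few low-order Walsh coefficients [6]. See [8] for a survey of black-box complexity. For arbitrary classes, the haystack dimension [1] gives bounds that are about a factor $\lg|\mathcal F|$ apart. That is too coarse here, because $O(\lg|\mathcal F|)$ random samples already suffice when interactions are bounded.

A general answer is not obvious even for linear functions. Depending on the arithmetic relations among the weights, a fitness value may carry one bit of information or $n$ bits. An adaptive algorithm can also steer toward rare points that reveal much more than a typical point.

We prove that such steering gains little. For **every** finite class in which each bit interacts with a bounded number of others, OEFF identifies the target with the optimal number of evaluations, up to a constant factor and an additive term logarithmic in the number of coefficient values (Theorem 1). The class needs no symmetry, and its members may have different interaction patterns. The theorem covers linear functions, concatenated traps and adjacent NK landscapes of bounded order, and spin glasses on graphs of bounded degree. When the optimum determines the function, it is also a statement about optimization (Corollary 1). We then derive a formula for linear functions (Theorem 2). Finally, we give a weaker, polylogarithmic comparison for finding the hidden unique optimum of a known function of bounded degree (Theorem 3).

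The proof asks why a candidate would often agree with the target on random points. The reason must be additive structure in their difference. Inverse Littlewood–Offord theorems [17, 20] describe this structure when the agreement probability is polynomially large, but we need exponentially small probabilities too. In that range, Jain, Sah and Sawhney [14], improving on [16], showed that concentration $e^{-\varepsilon n}$ allows at most $e^{O(\sqrt\varepsilon n)}$ subset sums. They conjectured an exponent linear in $\varepsilon$.

Our argument gives a linear exponent along the way. This alone is not enough, since different candidates have different sets of sums. The main step, Lemma 5, shows that a *short summary* of a candidate supplies a good code for all its sums. The answers received by any adaptive algorithm can then be compressed, so the algorithm cannot distinguish many such candidates.

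## 2. ELIMINATION WITH RANDOM SAMPLES

The search space is $\{-1,1\}^n$ with $n\ge2$. The class $\mathcal F$ is finite, has at least two members, and is known to the algorithm. Only evaluations of the target $u\in\mathcal F$ are counted. We write $\lg$ for $\log_2$. Constants in $O(\cdot)$ are absolute unless a subscript says otherwise.

### 2.1 Classes with Bounded Interactions

Every function has a Walsh expansion $f(x)=\sum_S\hat f(S)\prod_{i\in S}x_i$.

*Definition 1.* Two bits *interact* in $f$ if both belong to some $S$ with $\hat f(S)\ne0$. The function is *$\Delta$-local* if each bit interacts with at most $\Delta$ others. For $K\ge 2$, a *$(\Delta,K)$-class* is a class of $\Delta$-local functions whose coefficients $\hat f(S)$, over all members $f$ and all $S\ne\emptyset$, take at most $K$ distinct real values.

*Definition 2.* Let $p(u,f)$ be the fraction of points on which $u$ and $f$ agree.

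- $Q(\mathcal F)$ is the least $q$ such that some randomized adaptive algorithm with at most $q$ evaluations names every target correctly with probability at least $2/3$.
- $T(\mathcal F)$ is the expected number of independent uniform samples, for the worst target, until elimination leaves only the target.
- $U(\mathcal F)$ is the least integer $k\ge1$ such that $\sum_{f\ne u}p(u,f)^k\le1/2$ for every $u\in\mathcal F$.

Thus $T$ is the cost of OEFF. Skipping repeated samples, as in [3], can only reduce it. By the union bound, each block of $U$ samples eliminates all wrong candidates with probability at least $1/2$. Together with Markov's inequality, this gives

$$Q\le3T\le6U. \tag{1}$$

Our task is to bound $U$ in terms of $Q$.

### 2.2 From Agreement to Lists of Weights

A *list* is a sequence $W=(w_1,\dots,w_N)$ of nonzero reals, with repetitions allowed. A *signed sum* of $W$ is a number $\sum_i z_iw_i$ with $z_i\in\{-1,0,1\}$.

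We use the Fourier method of Halász [13]. The reals in any one argument generate a group isomorphic to some $\mathbb Z^m$. Let $\theta$ be a uniformly random homomorphism from this group to $\mathbb R/\mathbb Z$. For $x\neq0$ the value $\theta(x)$ is uniform, so $\mathbb E\,e^{2\pi i\theta(x)}$ is the indicator of $x=0$. The restriction of $\theta$ to a subgroup is again uniform. For $m_1,\dots,m_N\ge0$, put

$$G_W(m)=\mathbb E\exp\Big(-\sum_i m_i\sin^2\pi\theta(w_i)\Big),\qquad \ell(W)=-\ln G_W(\mathbf 1).$$

LEMMA 1.

*(a) $G_W$ is non-increasing in each $m_i$, $\ln G_W$ is convex, and $G_W(tm)\ge G_W(m)^t$ for $t\ge1$.*

*(b) $\ell$ is subadditive under concatenation of lists.*

*(c) If $N\ge1$, then $\ell(W)>1/9$ and $\ln N\le2\ell(W)$.*

*(d) For independent uniform $\xi_i\in\{0,1\}$ and every $x$,*
$$\Pr\Big[\sum_i\xi_iw_i=x\Big]\le\mathbb E\prod_i|\cos\pi\theta(w_i)|\le e^{-\ell(W)/2}.$$

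PROOF. Monotonicity is clear, and the rest of (a) follows from the inequalities of Hölder and Jensen.

For (b), note that $G_W(\mathbf1)=\Pr[\sum y_iw_i=0]$, where the $y_i$ are independent differences of two independent Poisson variables of mean $1/4$. A sum vanishes whenever both of its parts vanish.

For (c), write $\mathbf 1$ as the average of the vectors $Ne_i$. Convexity and the bound $\sin^2\pi t\ge4t^2$ for $|t|\le1/2$ give $G_W(\mathbf1)\le\sqrt{\pi/(4N)}$.

Part (d) follows from Fourier inversion, the bound $|\cos t|\le e^{-(\sin^2t)/2}$, and (a). □

LEMMA 2. *Let $\mathcal F$ be a $(\Delta,K)$-class, and put $c_\Delta=(4\Delta^2+1)2^{2\Delta+1}$. There is a set $A\subset\mathbb R$ with $\lg(|A|+2)=O(2^\Delta\lg K)$ such that the following holds. For distinct $u,f\in\mathcal F$ with $p(u,f)>0$, there is a nonempty list $W$ over $A$ such that every value of $f-u$ is a signed sum of $W$, and*
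$$p(u,f)\le e^{-\ell(W)/c_\Delta}.$$

PROOF. Put $h=f-u$. This function is $2\Delta$-local. Let $\partial_ih(x)$ be its value with $x_i$ set to $1$ minus its value with $x_i$ set to $-1$. Form $W$ by listing, for each $i$, the distinct nonzero values of $\partial_ih$.

Each value of $\partial_if$ or $\partial_iu$ is twice a sum of at most $2^\Delta$ signed Walsh coefficients. So the entries of $W$ lie in a set $A$ that depends only on $\mathcal F$ and has size at most $(2K+1)^{2^{\Delta+1}}$.

Since $p(u,f)>0$, the function $h$ has a zero. Walk from that zero to any point $x$, flipping each differing bit once. This expresses $h(x)$ as a signed sum of $W$. As $h\ne0$, the list is nonempty.

Color the bits greedily with $4\Delta^2+1$ colors so that bits of the same color neither interact in $h$ nor interact with a common bit. Let $I$ be a color class and $W_I$ its part of $W$. Given the bits outside $I$, the function $h$ is a constant plus $\sum_{i\in I}\xi_i\,\partial_ih(x)$, where $\xi_i=(1+x_i)/2$.

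The variables $\partial_ih(x)$, $i\in I$, depend on disjoint sets of bits outside $I$, so they are independent. Each takes each of its values with probability at least $2^{-2\Delta}$. Using Lemma 1(d), then $|\cos t|\le1-\frac12\sin^2t$, then Lemma 1(a), we obtain

$$p(u,f)\le\mathbb E_\theta\prod_{i\in I}\mathbb E_x|\cos\pi\theta(\partial_ih(x))|\le G_{W_I}(2^{-2\Delta-1}\mathbf1)\le\exp\big(-2^{-2\Delta-1}\ell(W_I)\big).$$

By Lemma 1(b), some color has $\ell(W_I)\ge\ell(W)/(4\Delta^2+1)$. □

### 2.3 Gaussian Sums

We will encode signed sums using the following distributions.

*Definition 3.* A *frame* $\Gamma$ is a finite sequence of pairs $(g_j,s_j)$, each consisting of a real number $g_j$ and a *width* $s_j>0$. Let $y_j$ be independent random integers with $\Pr[y_j=y]\propto e^{-\pi y^2/s_j^2}$, and let $P_\Gamma$ be the law of $\sum_j y_jg_j$. Put

$$\Phi(\Gamma)=-\ln P_\Gamma(0),\qquad\varphi_\Gamma(x)=\ln\frac{P_\Gamma(0)}{P_\Gamma(x)},$$

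with $\varphi_\Gamma(x)=\infty$ if $P_\Gamma(x)=0$. The frame $t\Gamma$ is obtained by multiplying all widths by $t$.

The code length $-\ln P_\Gamma(x)$ equals $\Phi(\Gamma)+\varphi_\Gamma(x)$. The next lemma says that $\varphi_\Gamma$ behaves like a squared norm.

LEMMA 3.

*(a) $\varphi_\Gamma$ is even and nonnegative, and $\varphi_\Gamma(x+x')+\varphi_\Gamma(x-x')\le2\varphi_\Gamma(x)+2\varphi_\Gamma(x')$.*

*(b) Adding pairs to $\Gamma$ does not increase $\varphi_\Gamma(x)$.*

*(c) $\varphi_\Gamma(\sum v_jg_j)\le\pi\sum v_j^2/s_j^2$ for integers $v_j$.*

*(d) $\varphi_{2^J\Gamma}(2^jx)\le4^{j-J}\varphi_\Gamma(x)$ for integers $j,J\ge0$.*

*(e) $P_\Gamma(0)\ge\mathbb E\exp(-\sum s_j^2\sin^2\pi\theta(g_j))$, and $\mathbb E\,y_j^2\le s_j^2/(2\pi)$.*

PROOF. For a discrete subgroup $\Lambda$ of a Euclidean space, put $\rho_\Lambda(t)=\sum_{a\in\Lambda}e^{-\pi|a+t|^2}$ and $\psi_\Lambda(t)=\rho_\Lambda(t)/\rho_\Lambda(0)$. We use two inequalities of Regev and Stephens-Davidowitz [18]:

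$$\psi_\Lambda(t)^2\psi_\Lambda(t')^2\le\psi_\Lambda(t+t')\psi_\Lambda(t-t'), \tag{2}$$

$$\psi_{\Lambda'}(t)\le\psi_\Lambda(t)\quad\text{for every subgroup }\Lambda'\subseteq\Lambda. \tag{3}$$

We recall their proofs, which do not require full rank. Let $\eta(t)$ be the vector indexed by the cosets $c\in\Lambda/2\Lambda$ with entries $\sum_{a\in c}e^{-\pi|a+t|^2/2}$. The substitution $(a,b)\mapsto(a+b,a-b)$ gives
$$\rho_\Lambda(t)\rho_\Lambda(t')=\langle\eta(t+t'),\eta(t-t')\rangle.$$
In particular $|\eta(t)|^2=\rho_\Lambda(t)\rho_\Lambda(0)$, and Cauchy–Schwarz gives (2). For (3), sum over representatives $c$ of $\Lambda/\Lambda'$ and apply (2) with the inequality of arithmetic and geometric means:
$$\rho_\Lambda(t)=\sum_c\frac{\rho_{\Lambda'}(t+c)+\rho_{\Lambda'}(t-c)}2\ge\psi_{\Lambda'}(t)\sum_c\rho_{\Lambda'}(c)=\psi_{\Lambda'}(t)\rho_\Lambda(0).$$

Now take $\Lambda=\{(v_j/s_j)_j: v_j\in\mathbb Z,\ \sum v_jg_j=0\}$. If $x=\sum v_jg_j$ and $t=(v_j/s_j)_j$, then $\varphi_\Gamma(x)=-\ln\psi_\Lambda(t)$. If $x$ has no such integer representation, then $\varphi_\Gamma(x)=\infty$. So $\varphi_\Gamma$ is even, and (2) gives the inequality in (a). Adding pairs enlarges $\Lambda$, so (3) gives (b). Taking $\Lambda'=\{0\}$ gives (c).

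For (d), the orthogonal map $(a,b)\mapsto(a+b,a-b)/\sqrt2$ takes $\Lambda\times\Lambda$ into $(\Lambda/\sqrt2)\times(\Lambda/\sqrt2)$, and takes $(t,0)$ to $(t,t)/\sqrt2$. By (3),
$$\psi_\Lambda(t)\le\psi_{\Lambda/\sqrt2}(t/\sqrt2)^2.$$
This says $\varphi_{\sqrt2\Gamma}(x)\le\varphi_\Gamma(x)/2$. Also $\varphi_\Gamma(2x)\le4\varphi_\Gamma(x)$ by (a). Iterating both inequalities proves (d).

Finally, Poisson summation and (3) give, for $|\tau|\le1/2$,
$$\mathbb E\,e^{2\pi i\tau y_j}=\psi_{s_j\mathbb Z}(s_j\tau)\ge e^{-\pi s_j^2\tau^2}\ge e^{-s_j^2\sin^2\pi\tau}.$$
These transforms are positive, so Fourier inversion gives both $P_\Gamma(x)\le P_\Gamma(0)$ and the first claim of (e). Comparing second-order terms of the first inequality at $\tau=0$ gives the variance bound. □

### 2.4 Short Summaries of Lists

Fix a nonempty list $W$ and write $\ell=\ell(W)$. Say that a frame $\Gamma$ *covers* $x$ if $\varphi_\Gamma(x)\le\pi$. By Lemma 3, a frame containing $(x,1)$ covers $x$, and adding pairs preserves covering.

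The following construction combines greedy covering in the manner of Chang [5] with random priorities as in [10]. Give the indices independent *levels* $L_i\in\{0,1,\dots\}$ with $\Pr[L_i\ge j]=2^{-j}$. Process them by decreasing level, breaking ties by index. *Keep* $i$ if $w_i$ is not covered by the frame of pairs $(w_k,1)$ kept so far. Define:

- $r$, the number of kept indices;
- $\Gamma_j$, the frame of pairs $(w_i,1)$ with $i$ kept and $L_i\ge j$;
- $J_i$, the largest $j$ for which $\Gamma_j$ covers $w_i$;
- $\Gamma^*$, the frame of all pairs $(w_i,2^j)$ with $i$ kept and $0\le j\le L_i$.

Note that $L_i\le J_i\le\max_kL_k$. By Lemma 1(c), $\mathbb E\max_kL_k\le\lg N+2=O(\ell)$.

LEMMA 4.

*(a) Always $r\le14\ell$.*

*(b) $\mathbb E\sum_i2^{-J_i}\le28\ell$.*

*(c) $\varphi_{\Gamma^*}(2^jw_i)\le\pi4^{j-J_i}$ for all $i$ and all $j\ge0$.*

*(d) $\mathbb E\,\Phi(\Gamma^*)=O(\ell)$.*

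PROOF. (a) Adding $(w,1)$ to $\Gamma$ multiplies $P_\Gamma(0)$ by $\mathbb E\,e^{-\varphi_\Gamma(yw)}$, where $y$ has width 1. If $w$ is not covered, this factor is at most
$$1-\Pr[|y|=1]\,(1-e^{-\pi})<1-\tfrac1{14}.$$
Hence $\Phi(\Gamma_0)\ge r/14$. Lemmas 3(e) and 1(a) give $\Phi(\Gamma_0)\le\ell$.

(b) Run the construction with $i$ omitted, obtaining frames $\Gamma'_j$. Let $J'_i$ be the largest $j$ for which $\Gamma'_j$ covers $w_i$, or $-1$ if there is none. Then $J'_i$ is independent of $L_i$.

If $L_i<J'_i$, then $\Gamma_{J'_i}=\Gamma'_{J'_i}$. Otherwise $J_i\ge L_i\ge J'_i$. In both cases $J_i\ge J'_i$. If $L_i>J'_i$, then the frame present at the turn of $i$ is part of $\Gamma'_{L_i}$, which does not cover $w_i$, so $i$ is kept. Therefore
$$\Pr[i\text{ is kept}]\ge\mathbb E\,2^{-J'_i-1}\ge\tfrac12\,\mathbb E\,2^{-J_i}.$$
Sum over $i$ and use (a).

(c) The frame $\Gamma^*$ contains $2^{J_i}\Gamma_{J_i}$. Apply Lemma 3(b) and (d).

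(d) Fix the levels. Until the last step, sums and vectors range over kept indices. By Lemma 3(e), the total coefficient of $w_i$ under $\Gamma^*$ has variance less than $4^{L_i}/2$. So it lies in $[-2^{L_i},2^{L_i}]$ with probability at least $1/2$. Since $P_{\Gamma^*}$ is largest at $0$,
$$\Phi(\Gamma^*)\le r\ln2+\ln|\mathcal B|,\qquad\mathcal B=\Big\{\sum y_iw_i:\ y_i\in\mathbb Z,\ 0\le y_i\le2^{L_i+1}\Big\}.$$

We bound $|\mathcal B|$ using minimal representations, a standard device for counting sums [15]. Order the nonnegative integer vectors $y$ by their *cost* $\sum y_i2^{-L_i}$, breaking ties lexicographically. Call $y$ *minimal* if it comes first among the vectors with the same value of $\sum y_iw_i$. Let $\mathcal M$ be the set of minimal vectors of cost at most $2r$. Then $|\mathcal B|\le|\mathcal M|$.

The set $\mathcal M$ is closed under decreasing coordinates. Indeed, suppose $v\le y$ coordinatewise, and $v'$ precedes $v$ and has the same value. Then $y-v+v'$ precedes $y$ and has the same value as $y$.

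Let $\mathcal R$ be the set of nonnegative integer vectors $v$ with $(v_i^4)_i\in\mathcal M$. It is a subset of $\mathcal M$ and is also closed under decreasing coordinates. In particular, $\prod(v_i+1)\le|\mathcal R|$ for every $v\in\mathcal R$. The map $y\mapsto(\lfloor y_i^{1/4}\rfloor)_i$ sends $\mathcal M$ into $\mathcal R$, and $v$ has at most $\prod(v_i+1)^4\le|\mathcal R|^4$ preimages. Hence $|\mathcal M|\le|\mathcal R|^5$.

Let $\Gamma^\circ$ be the narrower frame of pairs $(w_i,2^{L_i/4})$. For $v\in\mathcal R$, Cauchy–Schwarz gives $\sum v_i^22^{-L_i/2}\le\sqrt{r\cdot2r}\le2r$. By Lemma 3(c),
$$P_{\Gamma^\circ}\Big(\sum v_iw_i\Big)\ge e^{-\Phi(\Gamma^\circ)-2\pi r}.$$
Different members of $\mathcal R$ have different values, because they are minimal. So $\ln|\mathcal R|\le\Phi(\Gamma^\circ)+2\pi r$, and thus $\Phi(\Gamma^*)\le5\Phi(\Gamma^\circ)+O(r)$.

Finally, put $m_i=2^{L_i/2}$ for all indices, kept or not. Then $\mathbb E\,m_i<2$. Lemma 3(e), Lemma 1(a) and Jensen's inequality give
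$$\mathbb E\,\Phi(\Gamma^\circ)\le\mathbb E[-\ln G_W(m)]\le-\ln G_W(2\cdot\mathbf1)\le2\ell.\qquad\square$$

LEMMA 5. *Let $A\subset\mathbb R$ be finite. One can assign to each binary word $\sigma$ a discrete probability distribution $\mu_\sigma$ on $\mathbb R$ so that the following holds. For every nonempty list $W$ over $A$ there is a random word $\sigma$, its summary, such that*
$$\mathbb E|\sigma|=O\big(\ell(W)\lg(|A|+2)\big)$$
*and, for every signed sum $s$ of $W$,*
$$\mathbb E[-\ln\mu_\sigma(s)]=O(\ell(W)).$$

PROOF. Carry out the construction above. For each $i$, start with $X_i=1$ and multiply it $J_i$ times by $1+\epsilon$, using a fresh uniform sign $\epsilon$ each time. The final value of $X_i$ is $2^{J_i}$ with probability $2^{-J_i}$, and $0$ otherwise. Let $Z=\{i:X_i\ne0\}$. By Lemma 4(b), $\mathbb E|Z|\le28\ell$.

The summary records the multisets $\{(w_i,L_i):i\text{ kept}\}$ and $\{(w_i,J_i):i\in Z\}$. Write each one level by level, using the elements of $A$ and two separators. This takes $r+|Z|+O(1+\max_k L_k)$ symbols, which gives the claimed length in binary.

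Let $\mu_\sigma$ be the law of $\sum_{i\in Z}\zeta_i2^{J_i}w_i+Y$, where the $\zeta_i$ are uniform in $\{-1,0,1\}$ and $Y\sim P_{\Gamma^*}$, all independent. This law depends only on the summary. Words that are not summaries get arbitrary distributions.

Fix $s=\sum z_iw_i$ and put $M=\sum z_i(X_i-1)w_i$. Then $s=\sum_{i\in Z}z_i2^{J_i}w_i-M$, so
$$-\ln\mu_\sigma(s)\le|Z|\ln3+\Phi(\Gamma^*)+\varphi_{\Gamma^*}(M).$$

Condition on the levels, which fixes $\Gamma^*$, and reveal the signs one at a time. The running value of $M$ starts at $0$. Step $j\in\{0,\dots,J_i-1\}$ for index $i$ is active with probability $2^{-j}$, and then it adds $\epsilon z_i2^jw_i$. By Lemma 3(a), this increases $\varphi_{\Gamma^*}(M)$ in conditional expectation by at most $\varphi_{\Gamma^*}(2^jw_i)$. Lemma 4(c) now gives
$$\mathbb E[\varphi_{\Gamma^*}(M)\mid\text{levels}]\le\sum_i\sum_{j<J_i}2^{-j}\,\pi4^{j-J_i}\le\pi\sum_i2^{-J_i}.$$
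Lemma 4(b) and (d) complete the proof. □

Let $\Sigma(W)$ be the set of subset sums of $W$. For any distribution $\mu$, the average of $-\ln\mu(s)$ over $s\in\Sigma(W)$ is at least $\ln|\Sigma(W)|$. So Lemma 5 also gives

$$\ln|\Sigma(W)|=O(\ell(W)). \tag{4}$$

### 2.5 Theoretical Bound for OEFF on Local Classes

THEOREM 1. *There is an absolute constant $C$ such that every $(\Delta,K)$-class satisfies*
$$\tfrac13\,Q\ \le\ T\ \le\ 2U\ \le\ C^{\Delta+1}\,(Q+\lg K).$$

PROOF. By (1), only the last inequality needs proof. Fix $u$. Candidates with $p(u,f)=0$ contribute nothing to $U$. For every other $f\ne u$, take the list $W_f$ of Lemma 2 and put $\ell_f=\ell(W_f)>1/9$. For $\lambda\ge1/9$, let $\mathcal G_\lambda$ be the set of these candidates with $\ell_f\le\lambda$.

Take an algorithm attaining $Q$, padded to make exactly $Q$ evaluations. By averaging, we can fix its random choices so that it correctly names at least two thirds of the members of $\mathcal G_\lambda$. Let $f$ be one of these, let $x_1,\dots,x_Q$ be the points sampled when $f$ is the target, and put $s_t=f(x_t)-u(x_t)$. The sequence $(s_1,\dots,s_Q)$ determines $f$, because $u$ is fixed and the run can be replayed.

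Each $s_t$ is a signed sum of $W_f$. By Lemma 5, the summary of $W_f$ satisfies
$$\mathbb E\Big[|\sigma|+\sum_{t=1}^Q-\ln\mu_\sigma(s_t)\Big]\le b,\qquad b=O\big(\lambda(Q+2^\Delta\lg K)\big).$$
So some word $\sigma$ of length at most $b$ has $\prod_t\mu_\sigma(s_t)\ge e^{-b}$. There are fewer than $2^{b+1}$ such words, and each serves at most $e^b$ sequences. Hence
$$|\mathcal G_\lambda|\le\tfrac32\,2^{b+1}e^b\le e^{\beta\lambda}$$
for some $\beta=O(Q+2^\Delta\lg K)$ that does not depend on $\lambda$ or $u$. We may assume $\beta\ge9$.

Group the candidates by $j=\lceil9\ell_f\rceil\ge2$. Group $j$ has at most $e^{\beta j/9}$ members, each with $\ell_f\ge j/18$. For $k\ge4\beta c_\Delta$, Lemma 2 gives

$$\sum_{f\ne u}p(u,f)^k\le\sum_{j\ge2}\exp\Big(\frac{\beta j}9-\frac{kj}{18c_\Delta}\Big)\le\sum_{j\ge2}e^{-j}<\frac12. \tag{5}$$

Thus $U\le\lceil4\beta c_\Delta\rceil$. □

## 3. OEFF AND BLACK-BOX COMPLEXITY

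The *black-box complexity* $B(\mathcal F)$ is the least worst-case expected number of evaluations, over all randomized algorithms, until a maximizer of the target is evaluated [9].

### 3.1 Hiding the Optimum of a Local Function

*Definition 4.* The *generalization* of a function $g$ is the class of all functions $x\mapsto g(z_1x_1,\dots,z_nx_n)$ with $z\in\{-1,1\}^n$.

COROLLARY 1. *Suppose the members of a $(\Delta,K)$-class have unique and pairwise distinct maximizers. Then $B-1\le T=O_\Delta(B+\lg K)$. In particular, the generalization of any $\Delta$-local function with a unique maximizer satisfies*
$$B-1\le T=O_\Delta(B+\lg n).$$

PROOF. After identification, one more evaluation reaches the maximizer, so $B\le T+1$. Conversely, run an optimal algorithm for $\lfloor 3B\rfloor$ steps. With probability at least $2/3$, the best point seen is the maximizer, and this point names the target. So $Q\le3B$, and Theorem 1 applies.

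For a generalization, the coefficients are $\pm\hat g(S)$, so $K\le n2^{\Delta+1}+1$. □

### 3.2 Linear Functions with Arbitrary Weights

For linear functions the complexity can be read from the weights. Let $w_1,\dots,w_n$ be nonzero reals, and let $w_S$ be the sublist indexed by $S$. Put

$$D=\max_{S\ne\emptyset}\frac{|S|}{\lg|\Sigma(w_S)|}\ \ge 1.$$

THEOREM 2. *The generalization of $\sum_iw_ix_i$ satisfies*
$$D/6\le B\le T+1=O(D+\lg n).$$

PROOF. Let $z$ vary only on $S$. Each evaluation then has at most $|\Sigma(w_S)|$ possible answers, so $|\Sigma(w_S)|^Q\ge\frac23\,2^{|S|}$. Hence $Q\ge\max(1,D-1)\ge D/2$, and $B\ge Q/3$ gives the lower bound.

For the upper bound, consider a candidate whose $z$ differs from the target's exactly on $S$. By Lemma 1(d), it agrees with the target with probability at most $e^{-\ell(w_S)/2}$. By the calculation in (5), it suffices to show that for $\lambda\ge1/9$ at most $e^{O(\lambda(D+\lg n))}$ nonempty sets $S$ have $\ell(w_S)\le\lambda$. We count them in the style of the container method [19].

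Let $\Gamma$ be any frame, let $V$ be any set of indices, and let $X=\sum_{i\in V}\epsilon_iw_i$ with independent uniform signs. Entropy is at least min-entropy and at most cross-entropy. So Lemmas 1(d) and 3(a) give
$$\tfrac12\ell(w_V)\le\mathbb E[-\ln P_\Gamma(X)]\le\Phi(\Gamma)+\sum_{i\in V}\varphi_\Gamma(w_i).$$
By (4) and the definition of $D$, there is an absolute $\gamma\ge1$ such that $|V|$ is at most $\gamma D$ times the right side. Applying this to
$$V(\Gamma)=\{i:\varphi_\Gamma(w_i)\le1/(2\gamma D)\}$$
gives $|V(\Gamma)|\le2\gamma D\,\Phi(\Gamma)$.

Let $j_0$ be the least integer with $\pi4^{-j_0}\le1/(2\gamma D)$, so that $4^{j_0}=\Theta(D)$. Given $S$, apply Lemma 4 to $w_S$ and fix an outcome with
$$\max_{i\in S} L_i+\Phi(\Gamma^*)+\sum_{i\in S}2^{-J_i}=O(\lambda).$$
There are $e^{O(\lambda\lg n)}$ possibilities for the kept indices and their levels. These determine $\Gamma^*$ and $\Gamma_0$.

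By Lemma 4(c), the indices of $S$ with $J_i\ge j_0$ lie in $V(\Gamma^*)$, which has size $O(D\lambda)$. They can be chosen in $e^{O(D\lambda)}$ ways.

The remaining indices of $S$ number at most $2^{j_0}\cdot O(\lambda)=O(\sqrt D\,\lambda)$. By Lemma 3(d) they lie in $V(2^{j_0}\Gamma_0)$. This set has size $O(D^2\lambda)$, since $\Phi(2^{j_0}\Gamma_0)\le4^{j_0}\lambda$ by Lemmas 3(e) and 1(a). So they can be chosen in $(eD^{3/2})^{O(\sqrt D\lambda)}=e^{O(D\lambda)}$ ways. □

For OneMax, $D=n/\lg(n+1)$, and we recover the bound of [3, 11]. The formula also detects arithmetic structure. Let $n=t^2$ and use each of $t$ weights $t$ times.

- If the weights are rationally independent, then $D=t/\lg(t+1)$, so $B=\Theta(\sqrt n/\lg n)$.
- If the weights are $1,2,4,\dots,2^{t-1}$, then $t/2\le D\le t$, so $B=\Theta(\sqrt n)$.

## 4. WHEN DIRECTING SAMPLES HELPS

### 4.1 The Hypotheses Are Needed

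*The additive term.* Let $n$ be even, and generalize the linear function with weights $3,3,9,9,\dots,3^{n/2},3^{n/2}$. By uniqueness of balanced ternary expansions, a fitness value reveals the contribution of every pair of bits. So the points $(1,1,1,1,\dots)$ and $(1,-1,1,-1,\dots)$ identify the target. However, the candidate with one given pair negated survives $k$ random samples with probability $2^{-k}$, independently across pairs. Thus $Q\le2$ and $K\le n+1$, while $T=\Omega(\lg n)$.

*The exponential dependence on $\Delta$.* Take the zero function and the indicator that the first $\Delta+1$ bits all equal $1$. Then $Q=1$, $K=2$ and $T=2^{\Delta+1}$.

*Locality.* Bounded degree is not a substitute for locality. For $a\in\{0,1\}^m$, consider the quadratic function on $n=2m+1$ bits
$$f_a(x,y)=\Big(\sum_{i=1}^m a_ix_i\Big)\Big(y_0+\sum_{i=1}^m a_i2^iy_i\Big).$$
Here $K\le m+2$. Evaluating the all-ones point and its neighbor with $y_0=-1$ reveals $\sum a_i$ and then $a$. So $Q\le2$.

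Now let the target be $f_0=0$. The candidate $f_a$ survives whenever $\sum a_ix_i=0$ on all samples. The probability that no $a\neq0$ has this property equals the probability that the samples identify a given OneMax target on $m$ bits. Any $k$ points identify at most $(m+1)^k$ such targets, so by symmetry this probability is at most $(m+1)^k2^{-m}$. Hence $T=\Omega(n/\lg n)$.

*Distinct maximizers.* The functions $\sum_iz_ix_i+2\sum_{i\ge2}x_i$ have only two possible maximizers, so $B\le2$. Their values carry the same information as OneMax values. After $k$ random samples, a uniform $z$ retains entropy at least $n-k\lg(n+1)$. By symmetry, $z_1$ is then determined with probability at most $k\lg(n+1)/n$. So OEFF needs $\Omega(n/\lg n)$ samples before the survivors share a maximizer.

### 4.2 Generalized Functions of Bounded Degree

The quadratic class above is not the generalization of a single function. For generalizations of bounded degree, directing samples gains at most a polylogarithmic factor. The proof uses the balanced interpolation idea of Amireddy et al. [2], and we include the version needed.

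THEOREM 3. *If $g$ has Walsh degree at most $d$ and a unique maximizer, then its generalization satisfies $T=O_d(B\lg^{d+1}n)$.*

PROOF. Take $3d+2$ sign variables of weight $2^j$ for each $j=0,\dots,\lceil\lg n\rceil$. Call an assignment *balanced* if its weighted sum has absolute value at most $d+1$. We first show that every nonzero multilinear polynomial of degree at most $d$ in these variables is nonzero at some balanced assignment.

Fix the groups from heaviest to lightest. After group $j$, we keep the polynomial nonzero and the partial sum at most $(d+1)2^j$ in absolute value. Before group $j$, the partial sum is therefore $2^ja$ for an integer $|a|\le2d+2$. View the polynomial as a polynomial in the lighter groups, and choose a nonzero coefficient. This coefficient is a polynomial in group $j$. Let $I$ be the variables of one of its top-degree monomials. Set the other variables of the group, of which there are at least $2d+2$, so that their sum is within $1$ of $-a$. The top monomial survives, so $I$ can be set to make the coefficient nonzero. This preserves both conditions.

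By linear algebra, there are $q=O_d(\lg^dn)$ balanced assignments $y^1,\dots,y^q$ and constants $c_s$ such that $P(\mathbf1)=\sum_sc_sP(y^s)$ for all $P$ of degree at most $d$.

Assign each bit $i$ independently to a variable $\tau(i)$, with probability proportional to its weight. For a search point $x$, put $X_s=(x_iy^s_{\tau(i)})_i$. Then $f(x)=\sum_sc_sf(X_s)$ for every $f$ in the class. The bits of $X_s$ are independent with means at most $1/n$ in absolute value, so $X_s$ takes each value with probability at most $e2^{-n}$.

Let $f$ have any distribution $\nu$ on the class, independent of $\tau$. Write $H$ for entropy in bits, and let $h$ be the average of $H(f(x'))$ over all points $x'$. Then for every $x$,
$$H(f(x))\le\sum_sH(f(X_s)\mid\tau)\le eqh.$$
Apply this at each step of an algorithm attaining $Q$, conditionally on its coins and earlier answers. Conditioning does not increase $h$ on average. So the output $\tilde f$ has mutual information at most $eqQh$ with $f$.

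On the other hand, encode $f$ using the equal mixture of $\nu$ and the point mass at $\tilde f$. Every target has error probability at most $1/3$, so $H(f\mid\tilde f)\le1+H(f)/3$. Together these bounds give
$$h\ge\frac{H(f)-2}{5qQ}.$$

Now choose the target uniformly, and let $R_t$ be the set of survivors after $t$ samples. The posterior is uniform on $R_t$, and the next sample lowers its entropy in expectation by its value of $h$. Thus $H_t=\mathbb E\lg|R_t|$ satisfies
$$H_{t+1}-2\le\Big(1-\frac1{5qQ}\Big)(H_t-2),\qquad H_0=n.$$
For $t=\lceil5qQ\ln n\rceil$ we get $H_t\le3$, so $|R_t|\le64$ with probability at least $1/2$.

Distinct functions of degree at most $d$ differ on at least a $2^{-d}$ fraction of points. So $5\cdot2^d$ further samples remove the other survivors with probability at least $1/2$. By symmetry, the law of the number of survivors is the same for every target. Repeating such blocks gives $T\le4(t+5\cdot2^d)$, and $Q\le3B$ as in Corollary 1. □

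## 5. DISCUSSION

### 5.1 OEFF as a Source of Lower Bounds

The analysis of OneMax in [3] estimates the expected number of surviving candidates. A calculation of this kind ordinarily gives only an upper bound. For a $(\Delta,K)$-class, Theorem 1 shows that it also gives a lower bound for every randomized adaptive algorithm:
$$Q\ge2C^{-\Delta-1}U-\lg K.$$
The quantity $U$ depends only on how often pairs of rows in the fitness table agree. For fixed $\Delta$, these pairwise statistics therefore determine the cost of identification up to a constant factor and an additive $O(\lg K)$, whatever local optima or deception the landscapes contain.

### 5.2 Conservative Elimination

For unreliable fitness values, Anil and Wiegand suggested discarding a candidate only after several mismatches, and they expected a substantial slowdown. On $(\Delta,K)$-classes, a small constant fraction of arbitrarily corrupted values costs only a constant factor in the bound of Theorem 1.

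Indeed, Lemmas 1(c) and 2 give $p=p(u,f)\le e^{-1/(9c_\Delta)}$ for $f\ne u$. Choose $0<\alpha\le1/4$ with $\alpha\ln(e/\alpha)\le1/(36c_\Delta)$. The probability that $f$ differs from $u$ on at most $\alpha k$ of $k$ samples is at most
$$(e/\alpha)^{\alpha k}\,p^{(1-\alpha)k}\le p^{k/2}.$$
For $k=4U$, these probabilities sum to at most $1/4$. So with probability at least $3/4$, the candidate with the fewest mismatches is the target, even if an adversary alters up to $\alpha k/2$ of the values.

## 6. FUTURE WORK

The additive $\lg n$ in Theorem 2 is needed for random sampling, but we do not know whether it is needed for the best adaptive algorithm. We also do not know whether Theorem 3 holds in the stronger form $T=O_d(B+\lg n)$.

Finally, our results do not bound the time needed to find the surviving candidate. On local classes, directing samples saves few evaluations in identification, but it may save a great deal of computation. It remains to determine for which classes it does.
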